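# A Short Proof of the Convergence Rates of the Boosted DCA with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Niu proved finite, linear and sublinear convergence of the objective values of the Boosted DCA with exact line search (BDCA$_\text{e}$) for linearly constrained polynomial programs, according to the Kurdyka–Łojasiewicz (KL) exponent on the limit set. This paper gives a short, self-contained proof. If a rate fails, some subsequence of iterations makes too little progress, and the KL inequality fails at its limit points. The proof needs neither a uniformized KL inequality nor a lemma that solves a recurrence. A separate example shows that the KL hypothesis cannot be reduced to a single limit point.

## 1 Introduction

We consider a polynomial program with linear constraints, written in difference-of-convex (DC) form:

$$\min_{x\in\mathcal P}\{f(x):=g(x)-h(x)\}.\tag{P$_\text{dc}$}$$

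Here $g$ and $h$ are convex polynomials on $\mathbb R^n$, the polyhedron $\mathcal P$ is nonempty and possibly unbounded, and $\inf_{\mathcal P}f>-\infty$.

The standard method for such problems is DCA (see Pham and Le Thi [11]). Aragón Artacho et al. [2] accelerated it by a line search, and constrained versions were developed in [1, 10]. Zhang and Niu [13] built $g$ and $h$ from powers of linear forms and made the line search exact. Their main convergence result [13, Theorem 2] gives the rate of the objective values in terms of the KL exponent $\theta$. It rests on their subsequential convergence theorem [13, Theorem 1], and both are stated for a general decomposition (P$_\text{dc}$).

When the iterates are not known to converge, the usual proof of such rates has two stages (see, e.g., [9]). The first makes the KL inequality uniform near the limit set by a finite covering, as in Bolte et al. [5, Lemma 6]. This gives a recurrence $s_{k+1}^{2\theta}\le C(s_k-s_{k+1})$ for the gaps $s_k$ between the objective values and their limit. The second stage solves this recurrence. Following Attouch and Bolte [3], the proofs in [4, 7, 13] separate small and large ratios $s_k/s_{k+1}$, compare with an integral, and sum.

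The simplest treatment known to us, and the closest to ours, is that of Lewis and Tian [8, Sections 3 and 6]. They keep the covering, but solve the recurrence by induction. At a first index where $s_k$ exceeds $Mk^{-1/(2\theta-1)}$, a convexity estimate gives a contradiction if $M$ is large enough. Our sublinear case uses the same idea of comparing two consecutive gaps with a power of $k$.

*Contribution.* (i) We prove both theorems of [13] from the definitions. All three rates follow from one observation about a single convergent subsequence (Lemma 2). Relative to [8], this removes the covering and the uniform desingularizing function, as well as the induction, its choice of constant and its convexity estimate. Compactness is used only to obtain one limit point. (ii) The KL hypothesis in [13] is worded "at $x^*\in\mathcal V$", where $\mathcal V$ is the limit set, and the proof there uses it at every point of $\mathcal V$. We assume the same, and we show that the statement is false if it is read as referring to one point only.

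Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 contains the whole proof. Section 5 gives the counterexample, which that proof does not use, and Section 6 concludes.

## 2 Notations and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Let $\tilde f$ equal $f$ on $\mathcal P$ and $+\infty$ elsewhere. For $y\in\mathcal P$, the Fréchet subdifferential $\partial^F\tilde f(y)$ consists of the vectors $v$ such that

$$f(z)-f(y)\ge\langle v,z-y\rangle+o(\|z-y\|)\qquad\text{as } z\to y \text{ in }\mathcal P.$$

A point $x^*\in\mathcal P$ is *critical* for (P$_\text{dc}$) if $\langle\nabla f(x^*),z-x^*\rangle\ge0$ for all $z\in\mathcal P$.

Let $\theta\in[0,1)$. We say that $\tilde f$ has the *KL property with exponent $\theta$* at $x^*\in\mathcal P$ if there are $M,\eta>0$ such that

$$(f(z)-f(x^*))^\theta\le M(1-\theta)\operatorname{dist}(0,\partial^F\tilde f(z))\tag{1}$$

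for all $z\in\mathcal P$ near $x^*$ with $0<f(z)-f(x^*)<\eta$. This is the KL property with desingularizing function $\varphi(s)=Ms^{1-\theta}$. We allow $M$ to depend on $x^*$.

## 3 BDCA$_\text{e}$ for solving (P$_\text{dc}$)

**Algorithm 1** (BDCA$_\text{e}$ [13]). Given $x^0\in\mathcal P$, repeat for $k=0,1,\dots$:

- **Step 1:** Choose $y^k\in\operatorname{argmin}_{z\in\mathcal P}\{g(z)-\langle\nabla h(x^k),z\rangle\}$ and put $d^k=y^k-x^k$.
- **Step 2:** Choose a minimizer $x^{k+1}$ of $f$ on $\{y^k+td^k:t\ge0\}\cap\mathcal P$.

As in [13], the analysis concerns an infinite sequence generated by these steps, so the stopping test is omitted. From Step 2, the next section uses only $x^{k+1}\in\mathcal P$ and $f(x^{k+1})\le f(y^k)$.

## 4 Convergence analysis for BDCA$_\text{e}$

**Assumption 1.** There is $\rho>0$ such that $h-\frac\rho2\|\cdot\|^2$ is convex.

Lemma 1 and Theorem 1 are standard, and we prove them for completeness. We use the known interpretation of DCA as a Bregman proximal point method (see, e.g., [6]).

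**Lemma 1.** *Under Assumption 1, for every $k$,*

$$f(x^{k+1})\le f(y^k)\le f(x^k)-\tfrac\rho2\|d^k\|^2\qquad\text{and}\qquad \nabla h(x^k)-\nabla h(y^k)\in\partial^F\tilde f(y^k).$$

*Proof.* Put $D(z)=h(z)-h(x^k)-\langle\nabla h(x^k),z-x^k\rangle$. The objective in Step 1 differs from $f+D$ by a constant, so

$$f(z)-f(y^k)\ge D(y^k)-D(z)\qquad\text{for all }z\in\mathcal P.$$

Taking $z=x^k$ gives $f(x^k)-f(y^k)\ge D(y^k)\ge\frac\rho2\|d^k\|^2$. Expanding $D$ at $y^k$ gives $-\nabla D(y^k)\in\partial^F\tilde f(y^k)$, which is the inclusion. The remaining inequality comes from Step 2. ∎

**Theorem 1** ([13, Theorem 1]). *Let Assumption 1 hold, and let $\{x^k\}$ be a bounded sequence generated by Algorithm 1. Then:*

*(i) $\{f(x^k)\}$ is nonincreasing and has a finite limit $f_{opt}$;*

*(ii) all limit points of $\{x^k\}$ are critical;*

*(iii) $\sum_k\|d^k\|^2<\infty$.*

*Proof.* Since $f$ is bounded below on $\mathcal P$, Lemma 1 gives (i) and, after summation, (iii). In particular $d^k\to0$. Hence if $x^k\to x^*$ along a subsequence, then $y^k\to x^*$ along it. By Step 1, $\langle\nabla g(y^k)-\nabla h(x^k),z-y^k\rangle\ge0$ for all $z\in\mathcal P$. Passing to the limit gives (ii). ∎

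Put $s_k=f(x^k)-f_{opt}$, so that $s_k\downarrow0$. The next lemma shows that slow progress along a subsequence rules out the KL inequality.

**Lemma 2.** *In the setting of Theorem 1, let $\theta\in[0,1)$ and suppose that $s_k>0$ for all $k$. Let $\mathcal K\subset\mathbb N$ be an infinite set along which*

$$s_k-s_{k+1}=o\big(s_{k+1}^{2\theta}\big).\tag{2}$$

*Then the KL property with exponent $\theta$ fails at every limit point of $\{x^k\}_{k\in\mathcal K}$.*

*Proof.* Shrink $\mathcal K$ so that $x^k\to x^*$ along it. Then $y^k\to x^*$ and $f(x^*)=f_{opt}$. The numbers $f(y^k)-f(x^*)$ tend to $0$ and are at least $s_{k+1}>0$. Since $\nabla h$ is Lipschitz near $x^*$, Lemma 1 and (2) give

$$\operatorname{dist}(0,\partial^F\tilde f(y^k))^2=O(\|d^k\|^2)=O(s_k-s_{k+1})=o\big((f(y^k)-f(x^*))^{2\theta}\big).$$

So for any $M$, inequality (1) fails at $z=y^k$ for all large $k\in\mathcal K$. ∎

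**Theorem 2** ([13, Theorem 2]). *In the setting of Theorem 1, suppose that $\tilde f$ has the KL property with exponent $\theta$ at each limit point of $\{x^k\}$. Then:*

*(i) if $\theta=0$, then $f(x^k)=f_{opt}$ for all large $k$;*

*(ii) if $0<\theta\le\frac12$, then $f(x^k)-f_{opt}=O(q^k)$ for some $q\in(0,1)$;*

*(iii) if $\frac12<\theta<1$, then $f(x^k)-f_{opt}=O(k^{-1/(2\theta-1)})$.*

*Proof.* Suppose that the conclusion fails. Then $s_k>0$ for all $k$. Every subsequence of $\{x^k\}$ has a limit point, so Lemma 2 yields a contradiction once we find an infinite set $\mathcal K$ satisfying (2).

(i) Take $\mathcal K=\mathbb N$, since $s_k-s_{k+1}\to0$.

(ii) We have $\limsup s_{k+1}/s_k=1$, as otherwise $s_k$ would decay geometrically. So $s_k-s_{k+1}=o(s_{k+1})$ along some infinite $\mathcal K$. This implies (2), because $2\theta\le1$.

(iii) Put $\alpha=1/(2\theta-1)$. The sequence $k^\alpha s_k$ is unbounded, so it sets infinitely many records, and these tend to infinity. Let

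$$\mathcal K=\{k\ge1:(k+1)^\alpha s_{k+1}>j^\alpha s_j\text{ for all }j\le k\}.$$

Along $\mathcal K$ we have $(k+1)^\alpha s_{k+1}\to\infty$, that is, $1/k=o(s_{k+1}^{2\theta-1})$. Taking $j=k$ in the definition of $\mathcal K$, we get

$$s_k-s_{k+1}\le\big((1+1/k)^\alpha-1\big)s_{k+1}=O(s_{k+1}/k)=o\big(s_{k+1}^{2\theta}\big).\qquad∎$$

*Remark 1.* Since $\mathcal K=\mathbb N$ in (i), that case needs the KL property at only one limit point. Also, the proofs apply unchanged to any closed convex $\mathcal P$ and any convex $C^1$ functions $g,h$ for which Assumption 1 holds and $\nabla h$ is locally Lipschitz.

## 5 One limit point does not suffice

This section serves only to show that the hypothesis of Theorem 2 cannot be weakened to one limit point. An exact line search can leave a neighborhood of one minimizer for that of another. Cycling under exact line searches is familiar from Powell's examples for coordinate descent [12].

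**Proposition 1.** *There is an instance of* (P$_\text{dc}$) *on a box in $\mathbb R^2$, satisfying Assumption 1, and a sequence generated by Algorithm 1, such that $\tilde f$ has the KL property with exponent $\frac12$ at one limit point and*

$$\limsup_{k\to\infty}k^2\big(f(x^k)-f_{opt}\big)>0.$$

*Proof.* The iterates will circle through six nondegenerate minimizers and, on each round, linger near a seventh, degenerate one. We write $a\asymp b$ if $a/b$ stays between two positive constants as the parameter $\delta$ below tends to $0^+$.

**Step 1: the instance.** Let $\mathcal P=[-6,6]\times[-2,2]$. The table lists boundary points $p_i$, with $p_7=p_1$, the chords $u_i=p_{i+1}-p_i$, tangent vectors $\tau_i$ to the boundary, with $\tau_7=\tau_1$, and the ratios $\kappa_i=\det(\tau_i,u_i)/\det(\tau_{i+1},u_i)$.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $p_i$ | $(5,2)$ | $(6,0)$ | $(5,-2)$ | $(-5,2)$ | $(-6,0)$ | $(-5,-2)$ |
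| $u_i$ | $(1,-2)$ | $(-1,-2)$ | $(-10,4)$ | $(-1,-2)$ | $(1,-2)$ | $(10,4)$ |
| $\tau_i$ | $(-1,0)$ | $(0,1)$ | $(1,0)$ | $(1,0)$ | $(0,1)$ | $(-1,0)$ |
| $\kappa_i$ | $-2$ | $-1/2$ | $1$ | $-2$ | $-1/2$ | $1$ |

Note that $\langle\tau_i,u_i\rangle<0$ and $\langle u_i,u_{i+1}\rangle>0$, where $u_7=u_1$. Put $p_0=p_6+\frac34u_6=(\frac52,1)$. Let $\gamma_6=\frac12$ and $\gamma_1=\dots=\gamma_5=\gamma$, where $\gamma\in(0,\frac14]$ will be fixed in Step 3. Define $q_i=p_i+u_i/(1-\gamma_i/\kappa_i)$ and

$$f_0(z)=(z_2-1)^2+\|z-p_0\|^4,$$

$$f_i(z)=\big(\|z-q_i\|^2-\|p_i-q_i\|^2\big)^2+\det(\tau_i,z-p_i)^2\qquad(1\le i\le6).$$

Since $\langle\tau_i,u_i\rangle\ne0$, the eigenvalues of $\nabla^2f_i(p_i)$ for $i\ge1$ lie between positive constants independent of $\gamma$.

By Hermite interpolation, choose a polynomial $F$ with $F-f_i=O(\|z-p_i\|^6)$ at $p_i$ for $0\le i\le6$. Let $W=\prod_{i=0}^6\|z-p_i\|^6$. As $F>0$ on punctured neighborhoods of the $p_i$, there is $A>0$ with $F+AW>0$ on $\mathcal P\setminus\{p_0,\dots,p_6\}$. Fix an integer $N>\deg F$ and set

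$$f=F+\big(A+1-(\|z\|^2/40)^N\big)W.$$

Since $\|z\|^2\le40$ on $\mathcal P$, the function $f$ is nonnegative there and vanishes exactly at the $p_i$. Also $f-f_i=O(\|z-p_i\|^6)$ at $p_i$. The leading form of $f$ is a negative multiple of $\|z\|^{2N+42}$, so $\nabla^2f\preceq(\sigma-1)I$ on $\mathbb R^2$ for some $\sigma>0$. Take $g=\frac\sigma2\|\cdot\|^2$ and $h=g-f$. Then Assumption 1 holds with $\rho=1$.

Near $p_1$, the function $\tilde f$ is strongly convex with some modulus $a>0$. For $z$ there and $v\in\partial^F\tilde f(z)$,

$$0\ge f(z)+\langle v,p_1-z\rangle+\tfrac a2\|p_1-z\|^2\ge f(z)-\|v\|^2/(2a).$$

This is the KL property with exponent $\frac12$ at $p_1$.

**Step 2: the iteration.** Let $S(x)=\{x-t\nabla f(x):t\ge0\}\cap\mathcal P$. If $x^k-\nabla f(x^k)/\sigma$ lies in $\mathcal P$, then this point is $y^k$, and $f$ decreases along $[x^k,y^k]$ by the Hessian bound. Hence $x^{k+1}$ minimizes $f$ on $S(x^k)$. This applies to every iterate below, since its gradient is small and its segment has length bounded away from zero.

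Fix small disjoint disks $B_i$ centered at the $p_i$. When $f(x^k)$ is small, $x^{k+1}$ lies in one of them. So it suffices to compare the parts of $S(x^k)$ inside these disks.

**Step 3: moves between boundary points.** For $i\ge1$ and small $\delta>0$, let $b_i(\delta)=p_i+\delta\tau_i$. Since $\langle\tau_i,u_i\rangle<0$, we have $\|b_i(\delta)-q_i\|^2-\|p_i-q_i\|^2\asymp\delta$. Therefore

$$-\nabla f(b_i(\delta))\ \text{ is a positive multiple of }\ q_i-b_i(\delta)+O(\delta^4).\tag{3}$$

This has two consequences.

(a) The segment $S(b_i(\delta))$ ends at $b_{i+1}(\delta')$ with $\delta'=\gamma_i\delta+O(\delta^2)$. Indeed, the ray with the direction vector in (3) reaches the next edge at parameter $t=1-\gamma_i/\kappa_i+O(\delta)$. Taking determinants with $u_i$ gives $\delta'=(1-t)\kappa_i\delta+O(\delta^4)$.

(b) If a segment with direction close to that of $u_i$ ends at $b_{i+1}(\mu)$, with $\mu>0$ small, then this endpoint is the unique minimizer of $f$ on its part in $B_{i+1}$. Indeed, $f$ is convex on $B_{i+1}$, and its derivative along the segment at the endpoint is negative by (3) and $\langle u_i,u_{i+1}\rangle>0$.

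Since $\tau_i$ is not parallel to $u_i$, the distance from $p_i$ to $S(b_i(\delta))$ is $\asymp\delta$. So $f\ge c\delta^2$ on $S(b_i(\delta))\cap B_i$. For $i\le5$, the only other disk this segment meets is $B_{i+1}$, and $f\le C\gamma^2\delta^2$ at its end. Here $c,C>0$ can be taken independent of $\gamma$, provided that the disks and $\delta$ are small enough in terms of $\gamma$. Fix $\gamma$ with $C\gamma^2<c$. Then one iteration maps

$$b_i(\delta)\longmapsto b_{i+1}\big(\gamma\delta+O(\delta^2)\big)\qquad(1\le i\le5).\tag{4}$$

**Step 4: the slow passage.** Start from $b_6(\delta)$ and write $\tau=\tau_6=\tau_1=(-1,0)$. Let $e$ be the unit direction of $S(b_6(\delta))$, and let $e'$ be its clockwise rotation by a right angle. As $\delta\to0$,

$$e\to(5,2)/\sqrt{29},\qquad e'\to(2,-5)/\sqrt{29}.$$

By (3), the segment contains a point $p_0+(\frac58\delta+O(\delta^4))\tau$ and ends at $b_1(\frac12\delta+O(\delta^4))$. At the first of these points $f=O(\delta^4)$, whereas the minima of $f$ on the parts in $B_6$ and $B_1$ are $\asymp\delta^2$. So the next iterate lies in $B_0$, and its gradient is orthogonal to $e$.

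For a point $z$, let $p_1+\mu(z)\tau$ be the point where the line $z+\mathbb Re$ has second coordinate $2$. At the iterate just found, $\mu=\frac12\delta+O(\delta^4)$.

Consider this or any later iterate $z=p_0+(-\lambda,w)\in B_0$ such that $\mu(z)>0$ and $\nabla f(z)$ is orthogonal to $e$ or to $e'$. By descent $f(z)=O(\delta^4)$, so $\|z-p_0\|=O(\delta)$ and

$$\nabla f(z)=(0,2w)+4(\lambda^2+w^2)(-\lambda,w)+O(\delta^5).$$

Orthogonality forces $w=O(\delta^3)$. Comparing with the parallel segment $S(b_6(\delta))$ gives $\mu(z)=\lambda-\frac18\delta+O(\delta^3)$. Hence

$$\lambda\asymp\delta,\qquad f(z)\asymp\delta^4,\qquad-\partial_1f(z)\asymp\delta^3,$$

with constants that do not depend on the iterate. Both $e$ and $e'$ have positive first coordinate, so $-\nabla f(z)$ is a positive multiple of one of them and has length $\asymp\delta^3$. The second derivatives of $f$ along $e$ and $e'$ are $\asymp1$ on $B_0$. Thus the minimizer $z^+$ of $f$ on $S(z)\cap B_0$ is at distance $\asymp\delta^3$ from $z$. It satisfies $f(z^+)\asymp\delta^4$, and $\nabla f(z^+)$ is orthogonal to the step.

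- **Direction $e'$.** The segment meets no other disk. The next iterate is $z^+$, and $\mu$ decreases by an amount $\asymp\delta^3$.
- **Direction $e$.** By (b), the next iterate is either $z^+$, with $\mu$ unchanged, or $b_1(\mu)$, where $f\asymp\mu^2$. So there are constants $c',C'>0$ such that it is $z^+$ if $\mu>C'\delta^2$, and $b_1(\mu)$ if $\mu<c'\delta^2$.

The two directions alternate while the iterates remain in $B_0$. The value of $\mu$ starts near $\delta/2$ and falls by $\asymp\delta^3$ every two iterations, so it cannot skip the interval $(0,c'\delta^2)$. Hence, after $\asymp\delta^{-2}$ iterations, the sequence jumps from a point with $f\asymp\delta^4$ to a point $b_1(\mu)$ with $0<\mu\le C'\delta^2$.

**Step 5: repetition.** Take $x^0=b_6(\delta)$ with $\delta$ small. By Step 4 and (4), the sequence returns to $b_6(\delta')$ with $0<\delta'\le\delta/2$, and the round repeats indefinitely. Thus $p_1$ is a limit point and $f_{opt}=0$. In a round with parameter $\delta$, the last iterate $x^k$ in $B_0$ has $f(x^k)\asymp\delta^4$, and $k$ is at least a constant multiple of $\delta^{-2}$. So $k^2f(x^k)$ is bounded away from zero along these iterates. ∎

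## 6 Conclusions and future work

All three rates for BDCA$_\text{e}$ follow from the fact that a subsequence with too little descent cannot accumulate at a point where the KL inequality holds. For the sublinear rate, the record indices of $k^{1/(2\theta-1)}s_k$ supply that subsequence. The example shows that the exponent at one limit point does not control the rate, and also that bounded iterates need not converge.

The example uses a quadratic $g$, which is admissible in (P$_\text{dc}$). We have not determined whether the same behavior can occur for the particular power-sum decompositions of [13].
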